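\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\J}{\mathsf{j}}
\newcommand{\Util}{\mathcal{U}}
\newcommand{\MU}{\texttt{MaxUtil}}
\newcommand{\DP}{\texttt{DemParity}}
\newcommand{\EO}{\texttt{EqOpt}}

\title{\textbf{Fairness Criteria That Never Cause Active Harm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness constraint on a profit-maximizing lender can lower the credit scores of the group it was meant to help. Liu, Dean, Rolf, Simchowitz and Hardt, who showed this, suggested that the lender should instead maximize the group's outcome within a budget of lost profit. That remedy refers to the lender's own utility, and so relies on its cooperation. We ask whether it can be imposed: is there one constraint on selection rates under which every lender, whatever its private break-even point, chooses the outcome-based solution?

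We characterize the selection rates that a constraint can enforce. For all score distributions, it follows that demographic parity and equal opportunity can be repaired so that they never lower a group's mean score, without knowing the parameters of the utility or of the outcome model. For a disadvantaged group with log-concave scores, the outcome-based solution that may spend a fraction $\delta$ of the profit made on the group is enforceable whenever the group's population share is at most $(1+2\sqrt\delta)^{-2}$, and this bound is sharp. In particular, if the share is at most one ninth, a single harmless criterion is at least as generous to the group as every other harmless criterion, at every lender.
\end{abstract}

\section{Introduction}

A fairness regulation is written once and then applies to many institutions. Banks differ in their interest rates and in what they recover from a default, and a regulator rarely knows these figures. Demographic parity and equality of opportunity suit this situation because neither mentions the bank's utility. Each ties the lending rate in one group to the lending rate in the other, and leaves the remaining choice to the bank.

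\citet{liu} showed that this choice can go badly. To keep its profitable customers in an advantaged group, a bank may lend so widely in a disadvantaged group that defaults lower the mean credit score there. They call this \emph{active harm}. Their alternative is an \emph{outcome-based solution}, which lends until either the group's mean score stops rising or a budget of profit is used up. They raise the possibility of basing regulation on it, given an accurate model of outcomes.

An outcome model is not all that such a regulation would need. The budget is measured in the bank's utility, and a bank that is asked to report its utility can overstate its costs until the budget buys nothing. So the known criteria can be imposed but may do harm, while the outcome-based solution does no harm but comes with no way of imposing it.

Is the outcome-based solution itself the constrained optimum under some fairness criterion? Can a criterion expand lending at every bank and never cause active harm? How far can it go? We answer these questions in the lending model of \citet{liu}.

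\subsection{Contributions}

An institution is described by a break-even repayment probability that the regulator does not know. A \emph{target} prescribes a selection rate in the protected group $\A$ for each institution. It is \emph{enforceable} if a single constraint leads every institution to its prescribed rate. We find the following.

\begin{enumerate}
\item A target is enforceable exactly when the subsidy it would require can be financed by rationing the other group (Theorem~\ref{thm:char}). We construct an enforcing criterion which every institution weakly prefers to any other. A constraint on $\A$ alone enforces nothing new (Proposition~\ref{prop:product}).
\item For all distributions and group sizes, demographic parity and equal opportunity can be repaired (Corollary~\ref{cor:repair}). The repaired criterion never causes active harm, never reduces lending to $\A$ below the unconstrained rate, and costs no institution more than the original.
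\item For a disadvantaged group with log-concave scores, the outcome-based solution with relative budget $\delta$ is enforceable if the group's share is at most $(1+2\sqrt\delta)^{-2}$. When the two densities have the same positive value at a common top score, this condition is also necessary, whatever their shapes (Theorem~\ref{thm:sharp}).
\item For such a group, a most generous harmless criterion exists up to a share of $1/9$. It raises every institution's selection rate in $\A$ by at least $58\%$, or else to one (Corollary~\ref{cor:ninth}). We also give a version for finite score sets (Section~\ref{sec:finite}).
\end{enumerate}

The sharp constant comes from an inequality for log-concave distributions that compares the two sides of the institution's utility curve (Section~\ref{sec:concave}).

\subsection{Related work}

The model, the notions of harm, the outcome-based solution, and the view of a criterion as a curve of selection rates are all due to \citet{liu}. They find the optimum along a given curve, such as that of equal opportunity \citep{hardt}. We solve the inverse problem of finding a curve with given optima.

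The closest work on designing constraints for a self-interested bank is by \citet{benporat}. They show that equalizing an assumed welfare measure helps the disadvantaged group if the assumed and true measures agree on which group that is. Their argument uses the assumption that a loan has nonnegative expected value to every applicant, which excludes the harm studied here. \citet{rolf} trade off profit against welfare, and \citet{weber} train classifiers with guarantees on delayed impact. Both use information about outcomes, and neither treats the decision maker's objective as private. Work on repeated decisions \citep{mouzannar,williams,jabbari} is complementary to ours. We know of no earlier study of whether the outcome-based solution can be enforced.

In economic terms ours is a delegation problem \citep{holmstrom}. \citet{amador} regulate a firm with unknown costs without transfers, and \citet{rambachan} regulate algorithmic decision makers with private preferences. The idea that a second decision can stand in for money appears in \citet{koessler}; see also \citet{frankel}. The necessity half of Theorem~\ref{thm:char} is the standard envelope argument \citep{myerson}. \citet{bergemann} show that a seller with quadratic costs can extract a quarter of the surplus from every buyer, and can guarantee no more. In our setting this describes what rationing can raise from a group with uniform scores, and the same quarter appears in our threshold. What we add is a comparison between this revenue and the cost of a subsidy, valid with the same constant for every log-concave distribution.

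\subsection{Discussion}

In \citet{liu}, a small protected group is the one most exposed to harm, because a bank accepts large losses on it to keep the business of the majority. The same leverage makes a small group the easiest to help, once the curve is chosen for that purpose.

Our guarantees have limits. The regulator must know the distribution of repayment probabilities in each group. Utility and score change are affine in that probability, so that institutions differ in one parameter. The advantaged group receives fewer loans than it would without a constraint, although it is never actively harmed and we bound the profit forgone on it. Like the outcome-based solution itself, the criteria of Theorem~\ref{thm:sharp} may go beyond parity; those of Corollary~\ref{cor:repair} do not. Finally, the absence of active harm does not mean that a group does better than it would without a constraint. That stronger guarantee needs some information about outcomes, as in Corollary~\ref{cor:repair}(b) or the outcome-based solution.

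\section{Problem Setting}

Groups $\A$ and $\B$ have population shares $g_\A,g_\B>0$ with $g_\A+g_\B=1$. We identify an individual's score with their repayment probability $x\in[0,1]$. The scores in group $\J$ have an arbitrary distribution $\pi_\J$. A policy is a pair of measurable functions $\tau_\J:[0,1]\to[0,1]$, with selection rates $\beta_\J=\int\tau_\J\,d\pi_\J$.

As in Example~2.1 of \citet{liu}, a loan gives the institution $u_+x+u_-(1-x)$ and changes the borrower's credit standing by $c_+x+c_-(1-x)$ in expectation, where $u_+,c_+>0>u_-,c_-$. Up to positive factors these are $x-a$ and $x-c$ for some $a,c\in(0,1)$. So \emph{institution $a$} maximizes $\sum_\J g_\J\int(x-a)\tau_\J\,d\pi_\J$, and the outcome for group $\J$ is
\[
\Delta\mu_\J=\int(x-c)\,\tau_\J\,d\pi_\J .
\]
We keep their Assumption~1, that a profitable loan benefits the borrower. Here it reads $c\le a$. A policy causes \emph{active harm} to $\J$ if $\Delta\mu_\J<0$. It causes \emph{relative harm} or \emph{relative improvement} if $\Delta\mu_\J$ is below or above its value under the unconstrained policy \MU, which selects the scores $x>a$.

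\subsection{The Utility Curve}

Let $m_\J(a)=\pi_\J((a,\infty))$ be the \MU{} selection rate. Let $Q_\J(\beta)$ be the upper quantile function, that is, the length of $\{t\in(0,1):m_\J(t)>\beta\}$. Among policies with a given selection rate, utility is maximized by a randomized threshold policy. For $a\in[0,1]$ we write its utility, and the maximum over all rates, as
\[
U_\J(\beta,a)=\int_0^\beta\bigl(Q_\J(t)-a\bigr)\,dt,
\qquad
W_\J(a)=U_\J(m_\J(a),a)=\int_a^1 m_\J(t)\,dt .
\]
The function $U_\J(\cdot,a)$ is concave, strictly increasing on $[0,m_\J(a)]$, and nonincreasing afterwards. The outcome curve of \citet{liu} is $U_\A(\cdot,c)$, which peaks at $\beta^*=m_\A(c)$. Total utility at rates $(\beta,y)$ is
\[
\Util(\beta,y;a)=g_\A U_\A(\beta,a)+g_\B U_\B(y,a).
\]
We say that $\pi_\B$ \emph{dominates} $\pi_\A$ if $m_\A\le m_\B$. In that case $U_\A\le U_\B$.

\subsection{Criteria and Targets}

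\begin{defn}[Criteria]
A \emph{criterion} is any set of policies that contains the policy of selecting nobody. It may depend on $\pi_\A,\pi_\B,g_\A$, but not on $a$. A \emph{transfer criterion} consists of all policies with $(\beta_\A,\beta_\B)\in\Gamma$, where $\Gamma\subseteq[0,1]^2$ is compact, contains $(0,0)$, and is totally ordered coordinatewise. A criterion is \emph{harmless} if, for all $c\le a$, institution $a$ has an optimal policy and none of its optimal policies causes active harm to either group.
\end{defn}

Demographic parity (\DP) is the transfer criterion given by the diagonal. Equal opportunity (\EO) equalizes $\int x\tau_\J\,d\pi_\J/\int x\,d\pi_\J$. Its optimal policies are threshold policies, so if neither group has an atom at zero it amounts to $\beta_\B=G(\beta_\A)$ for an increasing homeomorphism $G$ of $[0,1]$, the \emph{transfer function} \citep[Section~6.2]{liu}.

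\begin{defn}[Targets]
A \emph{target} is a nonincreasing function $b:(0,1)\to[0,1]$ with $b\ge m_\A$. A criterion \emph{enforces} $b$ if every institution $a$ has an optimal policy in it with $\beta_\A=b(a)$.
\end{defn}

Asking only for one optimal policy strengthens our negative results. The criteria we construct also control ties.

The budget in \citet[Section~4.3]{liu} is an absolute amount of utility. No criterion can distinguish a utility function from twice that function, so we use a relative budget. For $\delta\in(0,1]$, let
\[
b_\delta(a)=\max\{\beta\in[0,1]:U_\A(\beta,a)\ge(1-\delta)W_\A(a)\}.
\]
This is a target. Clearly $b_\delta\ge m_\A$. For monotonicity, let $t<a$ and $\beta=b_\delta(a)$. Either $\beta\le m_\A(t)$, or
\[
U_\A(\beta,t)-U_\A(\beta,a)=\beta(a-t)\ge W_\A(t)-W_\A(a)\ge0 .
\]
In both cases $b_\delta(t)\ge\beta$. We call $b_1$ the \emph{break-even rate}.

The \emph{outcome-based solution} with budget $\delta$ is the rate $\min\{\beta^*,b_\delta(a)\}$, for $a\ge c$ \citep[Proposition~4.2]{liu}. Extended by $m_\A(a)$ for $a<c$, it is a target that lies below $b_\delta$.

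\section{Results}\label{sec:results}

The two theorems of this section are proved in Section~\ref{sec:proofs}, and the other statements in Appendix~\ref{app}.

\subsection{What a Criterion Can Enforce}

For a target $b$ and a measurable $y:(0,1)\to[0,1]$, define
\[
R_b(a)=\int_a^1b(t)\,dt-U_\A(b(a),a),
\qquad
P_y(a)=U_\B(y(a),a)-\int_a^1y(t)\,dt .
\]
If the regulator could use money, $R_b(a)$ would be the subsidy that institution $a$ must be paid to follow $b$. For nonincreasing $y$, $P_y(a)$ would be the fee that it pays for a licence to select $\B$ at rate $y(a)$. Note that $R_b\ge0$, because $b\ge m_\A$. A criterion lets the fee and the subsidy cancel, so that no money changes hands.

\begin{thm}[Enforceable targets]\label{thm:char}
A target $b$ is enforceable if and only if there is a measurable $y:(0,1)\to[0,1]$ with
\begin{equation}\label{eq:budget}
g_\A R_b(a)\le g_\B P_y(a)\qquad\text{for all }a\in(0,1).
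\end{equation}
In that case there is a transfer criterion $\Gamma_b$ and a function $y_b\le m_\B$ such that the rates $(b(a),y_b(a))$ are optimal for each institution $a$. Moreover:
\begin{enumerate}
\item[(a)] If $b$ is continuous at $a$, then every optimal policy of institution $a$ under $\Gamma_b$ has $\beta_\A=b(a)$. If $b\le b_1$, then $\Gamma_b$ is harmless.
\item[(b)] Every target $b'\le b$ is enforceable, and each institution earns at least as much under $\Gamma_{b'}$ as under any criterion that enforces $b$.
\end{enumerate}
\end{thm}

By \eqref{eq:budget}, a target stays enforceable when $g_\A$ falls or the scores of $\B$ improve. Group $\B$ plays no part in the outcome-based objective, but enforcement cannot do without it.

\begin{prop}[Separate constraints enforce nothing]\label{prop:product}
If a criterion of the form $\mathcal C_\A\times\mathcal C_\B$ enforces a target $b$, then $b=m_\A$ almost everywhere.
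\end{prop}

\subsection{Repairing \DP{} and \EO}

\citet{liu} identify two failures. Both criteria can lend too much to $\A$ (their Corollaries~3.3 and~3.4), and \EO{} can lend less than \MU{} (their Corollary~3.6). Both failures can be removed while the rate in $\A$ is left unchanged at all other institutions.

\begin{cor}[Parity criteria can be repaired]\label{cor:repair}
Let $G$ be an increasing homeomorphism of $[0,1]$, and let $\beta^G(a)$ be the smallest optimal rate in $\A$ under the criterion $\beta_\B=G(\beta_\A)$. For every target $\bar b$, the target
\[
b=\min\bigl\{\bar b,\ \max\{m_\A,\beta^G\}\bigr\}
\]
is enforceable. Each institution earns at least as much under $\Gamma_b$ as under the original criterion, and $y_b(a)\ge G(b(a))$ whenever $b(a)>m_\A(a)$. In particular:
\begin{enumerate}
\item[(a)] With $\bar b=b_1$, the criterion $\Gamma_b$ is harmless.
\item[(b)] With $\bar b(a)=m_\A(a-\kappa)$ for some $\kappa>0$, the rate $b(a)$ causes no relative harm to $\A$ for any $c\le a-\kappa$. For such $c$ it causes relative improvement whenever $b(a)>m_\A(a)$.
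\end{enumerate}
\end{cor}

Part (a) uses nothing about $a$ and $c$ beyond Assumption~1. Part (b) uses only a lower bound on the margin by which that assumption holds.

\subsection{Enforcing the Outcome-Based Solution}

We now turn to our main question. Log-concave densities include the uniform density, truncated normal and exponential densities, and Beta densities with both parameters at least one.

\begin{thm}[Sharp threshold]\label{thm:sharp}
Let $\pi_\A$ have a log-concave density, let $\pi_\B$ dominate $\pi_\A$, and let $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:threshold}
g_\A\le\frac1{(1+2\sqrt\delta)^2},
\end{equation}
then every target $b\le b_\delta$ is enforced by a harmless transfer criterion $\Gamma_b$. This includes the outcome-based solution with budget $\delta$, for every $c$. Furthermore $U_\B(y_b(a),a)\ge(1-\lambda)W_\B(a)$ for all $a$, where $\lambda=4(\sqrt\delta+\delta)g_\A/g_\B$.
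\item[(b)] Suppose that both supports have the same right endpoint $\bar x$, and that both groups have densities tending to the same limit $f\in(0,\infty)$ there. If \eqref{eq:threshold} fails, then no criterion enforces $b_\delta$, and none enforces the outcome-based solution with budget $\delta$ for any $c<\bar x$.
\end{enumerate}
\end{thm}

To see where the constant comes from, let both groups be uniform on $[0,1]$, and let $s=1-a$ be small. Then $b_\delta=(1+\sqrt\delta)s$ and $R_{b_\delta}=(\sqrt\delta+\delta)s^2/2$. Rationing $\B$ to $y=ks$ raises $P_y=k(1-k)s^2/2$, which is largest at $k=1/2$. The two can balance exactly when $\lambda\le1$, which is \eqref{eq:threshold}. The theorem says that no log-concave distribution is harder than the uniform one. At the share $g_\A=0.18$ used in the experiments of \citet{liu}, condition \eqref{eq:threshold} allows a budget of $46\%$.

The case $\delta=1$ has a meaning that involves neither a budget nor an outcome model. Call a harmless criterion \emph{most generous} if each institution has an optimal policy under it whose rate in $\A$ is at least that of any of its optimal policies under any harmless criterion.

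\begin{cor}[One ninth]\label{cor:ninth}
A most generous harmless criterion exists if and only if $b_1$ is enforceable. If $\pi_\A$ has a log-concave density and is dominated by $\pi_\B$, then one exists whenever $g_\A\le1/9$, and its rate in $\A$ is
\[
b_1(a)\ge\min\Bigl\{1,\ \frac e{e-1}\,m_\A(a)\Bigr\}.
\]
Under the further hypothesis of Theorem~\ref{thm:sharp}(b), one exists only if $g_\A\le1/9$.
\end{cor}

\section{Relaxations of Log-Concavity}\label{sec:finite}

Theorem~\ref{thm:char} and Corollary~\ref{cor:repair} hold for all distributions, including the finite score sets of \citet{liu}. Theorem~\ref{thm:sharp} does need some regularity.

\begin{prop}[An atom at the top prevents exact enforcement]\label{prop:atom}
Suppose that both groups are supported in $[0,\bar x]$ and that $0<\pi_\A(\{\bar x\})<1$. Then $b_\delta$ is not enforceable for any $\delta\in(0,1]$ and any $g_\A$.
\end{prop}

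The obstruction is small when the score scale is fine. If log-concave scores are rounded up to a grid of mesh $\eta$, then the loss is at most a shift of $\eta$ in the break-even point.

\begin{prop}[Rounded scores]\label{prop:round}
Suppose that $\tilde Q\le Q_\A\le\tilde Q+\eta$, where $\tilde Q$ is the upper quantile function of a log-concave density on $[0,1]$. Suppose also that $\pi_\B$ dominates $\pi_\A$ and that $g_\A\le1/9$. Then a harmless transfer criterion enforces a target $b$ with $b(a)\ge b_1(a+\eta)$ for all $a<1-\eta$.
\end{prop}

Both propositions are proved in Appendix~\ref{app}.

\section{Shape of the Utility Curve}\label{sec:concave}

The subsidy depends on the utility curve to the right of its peak, and the fee depends on the curve to the left. This section shows that log-concavity links the two sides. We begin with a moment inequality, proved by the classical method of comparison with an exponential function \citep{karlin}.

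\begin{lem}\label{lem:moment}
If $h:[0,1]\to(0,\infty)$ is continuous and log-concave, then
\[
h(1)\int_0^1(1-t)h(t)\,dt\le2\Bigl(\int_0^1t\,h(t)\,dt\Bigr)^2 .
\]
\end{lem}

\begin{proof}
Scale so that $h(1)=1$. Choose $\theta\in\mathbb R$ such that $h_0(t)=e^{\theta(1-t)}$ satisfies $\int th_0=\int th$. The function $\log h-\log h_0$ is concave and vanishes at $1$, so it is nonnegative exactly on an interval $[t_0,1]$. Hence $(t-t_0)(h-h_0)\ge0$, and integrating gives $t_0\int(h-h_0)\le0$. If $t_0=0$, then $h\ge h_0$ and so $h=h_0$. In every case $\int(1-t)h\le\int(1-t)h_0$. It therefore suffices to treat $h_0$.

Substitute $v=1-t$ and write the square as a convolution. This gives
\[
2\Bigl(\int_0^1(1-v)e^{\theta v}dv\Bigr)^2-\int_0^1ve^{\theta v}dv=\int_0^2K(v)e^{\theta v}dv,
\]
where $K(v)=v(1-2v+v^2/3)$ on $[0,1]$ and $K(v)=(2-v)^3/3$ on $(1,2]$. At $\theta=0$ the left side equals $\frac12-\frac12=0$, and its derivative in $\theta$ equals $\frac13-\frac13=0$. So $K$ integrates every affine function to zero. Also $K\le0$ on $I=[3-\sqrt6,1]$ and $K\ge0$ off $I$. Let $\ell$ be the affine function that agrees with $e^{\theta v}$ at the endpoints of $I$. By convexity, $e^{\theta v}-\ell(v)$ is nonpositive on $I$ and nonnegative off $I$. Thus $\int Ke^{\theta v}=\int K\,(e^{\theta v}-\ell)\ge0$.
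\end{proof}

For the rest of this section, let $\pi_\A$ have a log-concave density $f_\A$, and fix $a$ with $0<m_\A(a)<1$. Write $m=m_\A(a)$, $W=W_\A(a)$ and $U=U_\A(\cdot,a)$. We measure a departure from \MU{} by the signed square root of the lost profit,
\[
w(\beta)=\operatorname{sign}(\beta-m)\sqrt{W-U(\beta)} .
\]
This is continuous and strictly increasing on $[0,1]$, so we may use it as a coordinate.

\begin{lem}[Concavity in the root loss]\label{lem:root}
The ratio $r=(\beta-m)/w$ extends continuously to $w=0$ and is a concave function of $w$ on $[w(0),w(1)]$.
\end{lem}

\begin{proof}
Parametrize $\beta\in(0,1)$ by its threshold $a-z$, which ranges over the interior of the support. Put $\phi(t)=f_\A(a-t)$. Then
\[
X:=\beta-m=\int_0^z\phi(t)\,dt,\qquad D:=w^2=\int_0^zt\,\phi(t)\,dt .
\]
For $z\neq0$ we have $dX/dw=2w/z$, and hence
\[
\frac{dr}{dw}=\psi(z):=\frac2z-\frac XD .
\]
Let $h(t)=\phi(zt)$ on $[0,1]$. For either sign of $z$ we have $X=z\int h$ and $D=z^2\int th$. By Lemma~\ref{lem:moment},
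\[
\psi'(z)=-\frac2{z^2}+\frac{\phi(z)\,(zX-D)}{D^2}
=\frac1{z^2}\left(\frac{h(1)\int(1-t)h}{(\int th)^2}-2\right)\le0 .
\]
So $r$ is concave on each side of $w=0$. As $z\to0$, we have $r=\int h/\sqrt{\int th}\to\sqrt{2\phi(0)}$. Finally,
\[
\psi(z)=\frac{\int_0^1(2t-1)\phi(zt)\,dt}{z\int_0^1t\,\phi(zt)\,dt}
\longrightarrow\frac{\partial_\pm\phi(0)}{3\phi(0)}
\qquad\text{as }z\to0^\pm .
\]
The one-sided derivatives exist and satisfy $\partial_+\phi(0)\le\partial_-\phi(0)$, by log-concavity. Hence the two concave pieces join concavely. The endpoints are covered by continuity.
\end{proof}

\begin{prop}[The two sides of the peak]\label{prop:sides}
Suppose that $b_\delta(a)<1$, and let $y^-$ be the smallest rate with $U(y^-)=\frac34W$. Then
\[
b_\delta(a)-(1-\delta)m\le4(\sqrt\delta+\delta)\bigl(\tfrac34m-y^-\bigr).
\]
\end{prop}

\begin{proof}
Put $\sigma=\sqrt\delta$ and $b=b_\delta(a)$. Since $b<1$, we have $U(b)=(1-\sigma^2)W$. At the rates $0$, $y^-$ and $b$, the coordinate $w/\sqrt W$ equals $-1$, $-\frac12$ and $\sigma$. The corresponding values of $r\sqrt W$ are $m$, $2(m-y^-)$ and $(b-m)/\sigma$. By Lemma~\ref{lem:root}, the slopes of the two chords from the first point satisfy
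\[
\frac{(b-m)/\sigma-m}{1+\sigma}\le2m-4y^- .
\]
Add $m$ to both sides and multiply by $\sigma(1+\sigma)$.
\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{A Characterization of Enforceable Targets}

Call a pair of measurable functions $\hat b,\hat y:(0,1)\to[0,1]$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
\hat V(a):=\int_a^1(g_\A\hat b+g_\B\hat y)\le\Util(\hat b(a),\hat y(a);a)\qquad\text{for all }a\in(0,1).
\end{equation}
Condition \eqref{eq:budget} says exactly that $(b,y)$ is a certificate.

\begin{lem}[Envelope formula]\label{lem:env}
Suppose that, under some criterion, each institution $a$ has an optimal policy with rates $(b(a),y(a))$ and utility $V(a)$. Then $S=g_\A b+g_\B y$ is nonincreasing and $V(a)=\int_a^1S$. If $b$ is a target, then $(b,y)$ is a certificate with $\hat V=V$.
\end{lem}

\begin{proof}
Institution $t$ can copy institution $a$, so $V(t)\ge V(a)-(t-a)S(a)$. Thus $V$ is convex and $-S(a)$ is a subgradient at $a$. Since selecting nobody is allowed, $0\le V(a)\le1-a$. The first two claims follow. If $b$ is monotone, then $y$ is measurable, and $V(a)\le\Util(b(a),y(a);a)$ by the optimality of threshold policies.
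\end{proof}

The converse takes more work. A certificate need not be monotone, it may leave slack in \eqref{eq:cert}, and we want it to serve for smaller targets as well.

\begin{lem}[Construction]\label{lem:construct}
Let $b$ be a target, and suppose that some certificate has $\hat b\ge b$. Then there is a nonincreasing $y_b$ with $0\le y_b\le m_\B$ such that
\begin{equation}\label{eq:exact}
V_b(a):=\int_a^1(g_\A b+g_\B y_b)=\Util(b(a),y_b(a);a)\qquad\text{for all }a\in(0,1),
\end{equation}
and $V_b\ge\hat V$ for every certificate with $\hat b\ge b$.
\end{lem}

\begin{proof}
We first build a finite menu. An item $(\beta,y)$ obliges the institution to choose $\beta_\A\ge\beta$ and $\beta_\B\le y$. Its value to institution $a$ is
\[
\Phi(\beta,y;a)=\Util\bigl(\max\{\beta,m_\A(a)\},\ \min\{y,m_\B(a)\};\ a\bigr).
\]
This is continuous and nonincreasing in $\beta$, and continuous and nondecreasing in $y$. As a maximum of affine functions of $a$, it is convex and Lipschitz in $a$. Its derivative in $a$ is almost everywhere minus the total selection rate.

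\emph{The recursion.} Fix a grid $0=a_0<\dots<a_n=1$. Put $\beta_0=y_0=1$, $\beta_n=0$, and $\beta_i=b(a_i)$ for $0<i<n$. Given $y_i$, let $y_{i+1}$ be the largest number in $[0,y_i]$ with
\begin{equation}\label{eq:rec}
\Phi(\beta_{i+1},y_{i+1};a_i)=\Phi(\beta_i,y_i;a_i).
\end{equation}
Put $v(0)=\Phi(1,1;0)$. For $a\in(a_i,a_{i+1}]$, put
\[
b^\circ(a)=\max\{\beta_{i+1},m_\A(a)\},\quad
y^\circ(a)=\min\{y_{i+1},m_\B(a)\},\quad
v(a)=\Util(b^\circ(a),y^\circ(a);a).
\]
Then $b^\circ\le b$. By \eqref{eq:rec}, $v$ is Lipschitz, with $v'=-(g_\A b^\circ+g_\B y^\circ)$ almost everywhere.

\emph{The recursion never fails.} Take any certificate with $\hat b\ge b$. We show by induction that $y_i$ exists and that $v\ge\hat V$ on $[0,a_i]$. For $i=0$, letting $a\to0$ in \eqref{eq:cert} gives $\hat V(0)\le g_\A W_\A(0)+g_\B W_\B(0)=v(0)$. Assume the claim for $i$. Since $\hat b\ge m_\A$ and $\beta_{i+1}\le\beta_i$,
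\[
\Phi(\beta_{i+1},0;a_i)\le g_\A W_\A(a_i)\le\hat V(a_i)\le\Phi(\beta_i,y_i;a_i)\le\Phi(\beta_{i+1},y_i;a_i).
\]
So $y_{i+1}$ exists, by continuity. Now let $a\in(a_i,a_{i+1})$. If $\hat y(a)\le y_{i+1}$, then item $i+1$ permits the rates $(\hat b(a),\hat y(a))$, and \eqref{eq:cert} gives $v(a)\ge\hat V(a)$. Hence $v(a)<\hat V(a)$ implies $\hat y(a)>y^\circ(a)$. Almost everywhere on the set $\{v<\hat V\}$ we therefore have
\[
(v-\hat V)'=g_\A(\hat b-b^\circ)+g_\B(\hat y-y^\circ)\ge0 .
\]
A Lipschitz function that starts nonnegative, and has nonnegative derivative almost everywhere on the set where it is negative, stays nonnegative. This completes the induction.

\emph{The limit.} We have $v(1)=0$, since $\beta_n=m_\A(1)=m_\B(1)=0$. Thus
\begin{equation}\label{eq:grid}
\Util(b^\circ(a),y^\circ(a);a)=\int_a^1(g_\A b^\circ+g_\B y^\circ)\ge\hat V(a).
\end{equation}
Take nested grids whose mesh tends to zero and whose union contains the countably many discontinuities of $b$. Then $b^\circ\to b$ at every point of $(0,1)$. The functions $y^\circ$ are nonincreasing and bounded, so by Helly's selection theorem a subsequence converges pointwise to a nonincreasing $y_b\le m_\B$. Bounded convergence in \eqref{eq:grid} gives \eqref{eq:exact} and $V_b\ge\hat V$. The recursion does not involve the certificate, so one $y_b$ serves for all certificates.
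\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Lemma~\ref{lem:env} shows that \eqref{eq:budget} is necessary. Conversely, assume \eqref{eq:budget} and take $y_b$ from Lemma~\ref{lem:construct}. Let $\Gamma_b$ be the closure of
\[
\{(b(t),y_b(t)):0<t<1\}\cup\{(0,0)\}.
\]
It is totally ordered, because $b$ and $y_b$ are both nonincreasing. Put $S=g_\A b+g_\B y_b$. By \eqref{eq:exact} and the monotonicity of $S$, for all $a$ and $t$,
\[
\Util(b(t),y_b(t);a)=V_b(t)+(t-a)S(t)\le V_b(t)+\int_a^tS=V_b(a).
\]
This bound passes to limit points, and it holds at the origin because $V_b\ge0$. So $(b(a),y_b(a))$ is optimal for institution $a$.

For (a), let $(z_\A,z_\B)$ be the rates of any optimal policy of institution $a$. Then $-(g_\A z_\A+g_\B z_\B)$ is a subgradient of $V_b$ at $a$, so $S(a+)\le g_\A z_\A+g_\B z_\B\le S(a-)$. The set $\Gamma_b$ is totally ordered and contains the points $(b(a\pm),y_b(a\pm))$. It follows that
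\[
b(a+)\le z_\A\le b(a-)\qquad\text{and}\qquad z_\B\le y_b(a-).
\]
This proves the first claim. If $b\le b_1$, then $U_\A(b(t),t)\ge0$ and $U_\B(y_b(t),t)\ge0$ for all $t$. Let $t\uparrow a$, and use concavity and $U_\J(0,a)=0$, to obtain $U_\J(z_\J,a)\ge0$ for both groups. Only rates are constrained, so an optimal policy earns exactly $U_\J(z_\J,a)$ in group $\J$. Its outcome is $\Delta\mu_\J=U_\J(z_\J,a)+(a-c)z_\J\ge0$.

For (b), Lemma~\ref{lem:env} turns any criterion that enforces $b$ into a certificate with $\hat b=b\ge b'$, for which $\hat V$ is the utility under that criterion. Apply Lemma~\ref{lem:construct} and the argument above to $b'$.
\end{proof}

\subsection{The Threshold for Log-Concave Scores}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Condition \eqref{eq:threshold} is equivalent to $\lambda\le1$. Let $y^-(a)$ be the smallest rate with $U_\A(y^-(a),a)=\frac34W_\A(a)$. This function is lower semicontinuous, hence measurable, and $y^-\le\frac34m_\A$ by concavity. Since $U_\B\ge U_\A$,
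\begin{equation}\label{eq:fee}
P_{y^-}(a)\ge\tfrac34W_\A(a)-\int_a^1y^-=\int_a^1\bigl(\tfrac34m_\A-y^-\bigr).
\end{equation}

To bound the subsidy, note that
\[
F(a):=U_\A(b_\delta(a),a)=\max\{(1-\delta)W_\A(a),\ U_\A(1,a)\}
\]
is Lipschitz and tends to zero as $a\to1$. Hence $R_{b_\delta}(a)=\int_a^1(b_\delta+F')$. The integrand vanishes almost everywhere on $\{b_\delta=1\}$. Almost everywhere on $\{b_\delta<1\}$ it equals $b_\delta-(1-\delta)m_\A$. On the latter set, either $m_\A=0$, in which case $b_\delta=0$ because $\pi_\A$ has no atoms, or Proposition~\ref{prop:sides} applies. Together with \eqref{eq:fee} this gives
\[
g_\A R_{b_\delta}(a)\le4(\sqrt\delta+\delta)\,g_\A\int_a^1\bigl(\tfrac34m_\A-y^-\bigr)\le\lambda g_\B P_{y^-}(a).
\]

Let $y=\lambda y^-+(1-\lambda)m_\B$. The map $y\mapsto P_y(a)$ is concave and $P_{m_\B}=0$, so $P_y\ge\lambda P_{y^-}$. Thus $(b_\delta,y)$ is a certificate. Since $b_\delta\le b_1$, Theorem~\ref{thm:char} shows that every target $b\le b_\delta$ is enforced by the harmless criterion $\Gamma_b$.

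Finally, the inequality $V_b\ge\hat V$ for this certificate gives $\int_a^1y_b\ge\int_a^1y\ge(1-\lambda)W_\B(a)$. By \eqref{eq:exact}, $g_\B P_{y_b}=g_\A R_b\ge0$, so $U_\B(y_b(a),a)\ge\int_a^1y_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We consider institutions $a=\bar x-s$ as $s\downarrow0$. By hypothesis, $\bar x-Q_\J(\beta)=(1+o(1))\beta/f$ as $\beta\to0$, in both groups. If $U_\J(\beta,a)\ge0$, then $\int_0^\beta(\bar x-Q_\J)\le s\beta$. This forces first $\beta=o(1)$ and then $\beta\le(2+o(1))fs$. Uniformly for bounded $k\ge0$,
\begin{equation}\label{eq:asym}
U_\J(kfs,a)=\tfrac12fs^2\bigl(2k-k^2+o(1)\bigr).
\end{equation}
We also have $m_\A(a)=(1+o(1))fs$ and $W_\A(a)=\frac12fs^2(1+o(1))$. Since $b_\delta\ge m_\A$, it follows that $b_\delta(a)=(1+\sqrt\delta+o(1))fs$. Also $b_\delta=0$ on $[\bar x,1)$.

If $c<\bar x$, then $\beta^*>0$, so the outcome-based solution agrees with $b_\delta$ on $(\bar x-s,1)$ for small $s$. For either target $b$, therefore,
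\[
R_b(a)=\tfrac12fs^2\bigl(1+\sqrt\delta-(1-\delta)+o(1)\bigr)=\tfrac12fs^2\bigl(\sqrt\delta+\delta+o(1)\bigr).
\]

Suppose that $y$ satisfies \eqref{eq:budget}. Then $U_\B(y(a),a)\ge0$, so $k=\liminf_{s\downarrow0}y(\bar x-s)/(fs)$ is finite. We have $\int_a^1y\ge\frac12fs^2(k-o(1))$. Along a sequence that attains the limit inferior, \eqref{eq:asym} gives
\[
P_y(a)\le\tfrac12fs^2\bigl(k-k^2+o(1)\bigr)\le\tfrac12fs^2\bigl(\tfrac14+o(1)\bigr).
\]
Hence $g_\A(\sqrt\delta+\delta)\le g_\B/4$, which is \eqref{eq:threshold}.
\end{proof}

\section{A Worked Example}

A harmless criterion can be simple. Let $\pi_\A$ be uniform on $[0,1]$, let $\pi_\B$ be uniform on $[0.82,1]$, and let $g_\A=1/5$. With $s=1-a$,
\[
U_\A(\beta,a)=s\beta-\tfrac12\beta^2,\qquad U_\B(y,a)=sy-0.09y^2 .
\]
For $s\le0.2$ the break-even rate is $2s$. \DP{} selects at rate $s/0.344\approx2.91s$, so it causes active harm at each of these institutions when $c$ is close to $a$.

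Consider instead the two-fifths rule $\beta_\A=\frac25\beta_\B$. Utility along this line is $2.2s\beta_\A-0.55\beta_\A^2$, so the institution chooses $\beta_\A=\min\{2s,0.4\}$ and $\beta_\B=\min\{5s,1\}$. It makes no loss on either group, and so the rule is harmless. At every institution with $a\ge0.8$ it doubles lending to $\A$, which is the most that a harmless criterion can do. The share $1/5$ does not contradict Theorem~\ref{thm:sharp}(b), because the densities differ at the top. The table shows the institution $a=0.85$ under two outcome models.

\begin{center}
\begin{tabular}{lccccc}
\hline
 & $\beta_\A$ & $\beta_\B$ & $\Delta\mu_\A$, $c=0.8$ & $\Delta\mu_\A$, $c=0.7$ & utility\\
\hline
\MU & $0.150$ & $0.833$ & $\phantom{-}0.0188$ & $0.0338$ & $0.0523$\\
\DP & $0.436$ & $0.436$ & $-0.0079$ & $0.0357$ & $0.0327$\\
two-fifths rule & $0.300$ & $0.750$ & $\phantom{-}0.0150$ & $0.0450$ & $0.0495$\\
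\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}

Active harm is not inherent in tying one group's selection rate to the other's. It comes from the particular curves that \DP{} and \EO{} use. Other curves, computed from the same information, avoid it at every institution. With an outcome model, and for a small enough group, they lead a self-interested institution to the outcome-based solution.

Two questions remain open. The obstruction in Theorem~\ref{thm:sharp}(b) comes from very selective institutions, and we do not know the sharp threshold when the regulator can confine $a$ to a given interval. Our construction also relies on institutions differing in a single parameter. It would be useful to know what can be enforced when they disagree about the ranking of applicants as well.

\appendix
\section{Proofs of the Remaining Results}\label{app}

\subsection{Proof of Proposition~\ref{prop:product}}

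The institution optimizes over $\mathcal C_\A$ separately. By the argument of Lemma~\ref{lem:env}, its utility per member of $\A$ is $\int_a^1b$. This is at most $W_\A(a)=\int_a^1m_\A$ for every $a$. Since $b\ge m_\A$, the two functions agree almost everywhere. \qed

\subsection{Proof of Corollary~\ref{cor:repair}}

By Lemma~\ref{lem:env}, $g_\A\beta^G+g_\B G(\beta^G)$ is nonincreasing, and hence so is $\beta^G$. Thus $b^G=\max\{m_\A,\beta^G\}$ is a target. We claim that the one-sided criterion $\beta_\B\le G(\beta_\A)$ enforces it. Fix $a$, and put $H(\beta)=\Util(\beta,G(\beta);a)$ and $\beta'=G^{-1}(m_\B(a))$.

If $\beta'\le m_\A(a)$, then \MU{} satisfies the one-sided criterion. Also $H$ is nonincreasing beyond $m_\A(a)$, so $b^G(a)=m_\A(a)$, as required.

If $\beta'>m_\A(a)$, then $H$ is strictly increasing up to $m_\A(a)$ and nonincreasing beyond $\beta'$. So $m_\A(a)\le\beta^G(a)\le\beta'$. Under the one-sided criterion, the best utility at rate $\beta$ in $\A$ is $H(\beta)$ for $\beta\le\beta'$, and at most $H(\beta')$ for $\beta>\beta'$. Hence $\beta^G(a)$ is optimal, which proves the claim.

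The one-sided criterion contains the original one. By Theorem~\ref{thm:char}(b), the target $b\le b^G$ is therefore enforceable, with $V_b(a)\ge\max H$. If $b(a)>m_\A(a)$, then we are in the second case, and $G(b(a))\le m_\B(a)$. Were $y_b(a)<G(b(a))$, we would get $V_b(a)<H(b(a))$, a contradiction.

Part (a) follows from Theorem~\ref{thm:char}(a). For part (b), we have $m_\A(a)\le b(a)\le m_\A(c)$, and the outcome curve $U_\A(\cdot,c)$ is strictly increasing on $[0,m_\A(c)]$. \qed

\subsection{Proof of Corollary~\ref{cor:ninth}}

Under a harmless criterion, an optimal policy of institution $a$ has $U_\A(\beta_\A,a)\ge0$, as we see by taking $c=a$. So $\beta_\A\le b_1(a)$. For any one institution $a_0$ this bound is attained by the transfer criterion $\{(0,0),(b_1(a_0),0)\}$. That criterion is harmless, since every optimal policy has nonnegative utility and all of it comes from $\A$. A most generous criterion must therefore enforce $b_1$. Conversely, if $b_1$ is enforceable, then $\Gamma_{b_1}$ is harmless and so most generous. The statements about $1/9$ are Theorem~\ref{thm:sharp} with $\delta=1$.

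For the lower bound we use Gr\"unbaum's inequality: a real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$ \citep[Lemma~5.4]{lovasz}. If $0<b_1(a)<1$, then the scores selected at rate $b_1(a)$ have a log-concave density with mean $a$. A fraction $m_\A(a)/b_1(a)$ of them exceed $a$, so this fraction is at most $1-1/e$. The cases $b_1(a)\in\{0,1\}$ are immediate. \qed

\subsection{Proof of Proposition~\ref{prop:atom}}

Let $p=\pi_\A(\{\bar x\})$ and $a=\bar x-s$. For small $s>0$ we have $U_\A(1,a)<0$, so $U_\A(b_\delta(a),a)=(1-\delta)W_\A(a)$. Hence $R_{b_\delta}(a)\ge\delta W_\A(a)\ge\delta ps$. Suppose that $y$ satisfies \eqref{eq:budget}, and put $Y(s)=\int_{\bar x-s}^{\bar x}y$. Since $U_\B(y(a),a)\le s\,y(a)$, we obtain $sY'(s)-Y(s)\ge\delta ps\,g_\A/g_\B$ for almost every small $s$. That is,
\[
\Bigl(\frac{Y(s)}s\Bigr)'\ge\frac{\delta p\,g_\A}{g_\B}\cdot\frac1s .
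\]
The right side is not integrable at zero, while $0\le Y(s)/s\le1$. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

Use tildes for quantities computed with $\tilde Q$ in place of $Q_\A$. Let $\tilde b$ be the corresponding break-even rate, and put $b=\max\{m_\A,\tilde b\}$. From $U_\A(\beta,a+\eta)\le\tilde U(\beta,a)\le U_\A(\beta,a)$ we get $b(a)\ge b_1(a+\eta)$ for $a<1-\eta$, and $b\le b_1$. Theorems~\ref{thm:sharp}(a) and~\ref{thm:char}, applied with the log-concave distribution in place of $\pi_\A$, give a $y$ with $g_\A\tilde R_{\tilde b}\le g_\B P_y$. By Theorem~\ref{thm:char}, it remains to show that $R_b\le\tilde R_{\tilde b}$.

Let $\alpha_b(\beta)$ be the length of $\{t\in(0,1):b(t)>\beta\}$, and define $\alpha_{\tilde b}$ likewise. Fubini's theorem gives
\[
R_b(a)=\int_0^{b(a)}(\alpha_b-Q_\A),\qquad
\tilde R_{\tilde b}(a)=\int_0^{\tilde b(a)}(\alpha_{\tilde b}-\tilde Q).
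\]
Now $\alpha_b=\max\{Q_\A,\alpha_{\tilde b}\}$, and both $Q_\A$ and $\alpha_{\tilde b}$ are at least $\tilde Q$. So $\alpha_b-Q_\A\le\alpha_{\tilde b}-\tilde Q$. For $\tilde b(a)\le\beta<m_\A(a)$ we have $\alpha_{\tilde b}(\beta)\le a\le Q_\A(\beta)$, so the first integrand vanishes there. Hence $R_b\le\tilde R_{\tilde b}$. \qed

\end{document}
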